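\documentclass{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Regular low rank approximations]{Regular low rank approximations of stationary time series and harmonic measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The best rank $k$ approximation of a regular time series need not be regular, although regular processes come within any $\eps>0$ of its mean square error. We ask how much innovation such processes can retain, how far ahead they are predictable, and how many state variables they need. For every regular series of rank $r>k$, the product of the $k$ innovation variances can be kept above a constant times $\eps^{k(r-k)/r}$, and this exponent is best possible. For VARMA series whose $k$th and $(k+1)$st spectral eigenvalues differ almost everywhere, one harmonic function on the Riemann surface of the eigenvalues answers the first two questions. Its values give the exact exponents of the innovation variances, and its normal derivative gives the limiting prediction error at horizons of order $\log(1/\eps)$. If the two eigenvalues differ everywhere, its Dirichlet integral gives the least state dimension, up to a bounded additive error.
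\end{abstract}

\maketitle

\section{Introduction}\label{se:intro}

Throughout, $\{\X_t\}$ is a weakly stationary sequence of centered random vectors in $\CC^d$, and $\|\X_t\|^2=\mathbb{E}(\X_t^*\X_t)$. We write $D$ for the open unit disc and $T$ for the unit circle, and identify the frequency $\omega$ with $z=e^{-i\omega}$. Spectral densities are taken with respect to $dm=d\omega/2\pi$. The operator norm, the Frobenius norm and the $j$th largest singular value of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $s_j(\cdot)$. For a matrix function $\Psi=\sum_j\hat\Psi(j)z^j$ on $T$ we put $\|\Psi\|_2^2=\int\|\Psi\|_F^2\,dm$, with inner product $\langle\cdot,\cdot\rangle$.

We recall some facts from Rozanov (1967) and Wiener and Masani (1957). A process $\{\Y_t\}$ is \emph{regular} if its remote past is trivial. It is regular of rank $k$ exactly when it has a spectral density $\Psi\Psi^*$, where the \emph{spectral factor} $\Psi$ is a $d\times k$ function in the Hardy space $H^2$ with rank $k$ a.e. The error covariance matrix of the $n$-step linear prediction of $\{\Y_t\}$ from its own past then satisfies
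\begin{equation}\label{eq:pred}
\Sigma_n(\Y)\ge\sum_{j=0}^{n-1}\hat\Psi(j)\hat\Psi(j)^*,
\end{equation}
with equality for the \emph{maximal} (outer) factor. We call the nonzero eigenvalues $\sigma_1^2(\Y)\ge\dots\ge\sigma_k^2(\Y)$ of $\Sigma_1(\Y)$ the \emph{innovation variances}. A square maximal factor obeys the Kolmogorov--Szeg\H{o} formula
\begin{equation}\label{eq:KS}
|\det\Psi(0)|^2=\exp\int\log\det(\Psi\Psi^*)\,dm ,
\end{equation}
and $\Psi^{\pm1}\in H^\infty$ if the density and its inverse are bounded.

Let $\{\X_t\}$ be regular of rank $r$, and fix $1\le k<r$. Denote its spectral density by $f$ and the eigenvalues of $f$ by $\lambda_1\ge\dots\ge\lambda_d$. Let $P$ be the orthogonal projection onto the span of the first $k$ eigenvectors, chosen measurably, and put $Q=I-P$, $f_k=fP$. By Brillinger (1981, Chapter 9), the process $\{\X^{(k)}_t\}$ obtained from $\{\X_t\}$ by the filter $P$ is a best approximation of rank $k$. Its mean square error is
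\[
e_k=\int(\lambda_{k+1}+\dots+\lambda_r)\,dm .
\]
Szabados (2020, Proposition 3.4) showed that $\{\X^{(k)}_t\}$ is regular if orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$ can be chosen in $H^\infty$. Without this hypothesis regularity can fail, even for a bivariate moving average of order one; see Subsection \ref{sse:examples}.

One may then give up a little accuracy to get regularity back. Let $\cA(\eps)$ be the set of regular processes $\{\Y_t\}$ of rank $k$ that are obtained from $\{\X_t\}$ by a linear filter, possibly complex and two-sided, and satisfy
\[
\|\X_t-\Y_t\|^2\le e_k+\eps .
\]
This set is nonempty for every $\eps>0$. But \emph{how regular can its members be?} We measure this by
\[
\sigma_j^2(\eps)=\sup_{\Y\in\cA(\eps)}\sigma_j^2(\Y),\qquad
v_n(\eps)=\sup_{\Y\in\cA(\eps)}\tr\Sigma_n(\Y).
\]
We also ask for the least dimension $\cN(\eps)$ of a state space model of a member of $\cA(\eps)$.

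Section \ref{se:generic} gives a lower bound of Kolmogorov--Szeg\H{o} type that holds for every regular series. Section \ref{se:rational} treats VARMA series, that is, rational $f$, with $\lambda_k>\lambda_{k+1}$ a.e. The eigenvalues of $f(z)$, $z\in D$, form a bordered Riemann surface. Let $u$ be the harmonic measure of the part of its boundary that carries the discarded eigenvalues. We prove the following as $\eps\to0$.
\begin{itemize}
\item[(1)] $\sigma_j^2(\eps)$ has order $\eps^{\kappa_j}$, where $\kappa_1\le\kappa_2\le\cdots$ are the values of $u$ above $z=0$. This holds up to powers of $\log(1/\eps)$, and up to constants under a nondegeneracy condition at $z=0$ (Theorem \ref{th:innov}).
\item[(2)] At horizons $n\sim\frac x2\log(1/\eps)$, for all but finitely many $x>0$, $v_n(\eps)$ tends to the retained spectral mass at the boundary points where the inward normal derivative of $u$ is less than $x$ (Theorem \ref{th:horizon}).
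\item[(3)] If $\lambda_k>\lambda_{k+1}$ everywhere, then $\cN(\eps)=\cc\log(1/\eps)+O(1)$, where $2\pi\cc$ is the Dirichlet integral of $u$, counted with the multiplicities of the eigenvalues (Theorem \ref{th:state}).
\end{itemize}
The obstruction to regularity lies in the eigenvectors, yet all three answers depend on the eigenvalues alone.

We have not found these quantities in the literature. Work on one-sided components, such as Pe\~na, Smucler, and Yohai (2019) and Gersing (2024), concerns causality of the filter, which is a different requirement. Barbarino and Noferini (2022) describe the analytic structure of eigenvalues and eigenvectors near $T$. The result closest to (3) is due to Gonchar and Rakhmanov (1989), building on work of Stahl: for a scalar function with branch points, a condenser capacity gives the $n$th root asymptotics of the best rational approximation error. See Baratchart, Stahl, and Yattselev (2024) for the present state of that theory. For $d=2$, the leading term in (3) is a statement of this kind about the ratio of the coordinates of an eigenvector. Theorem \ref{th:state} covers eigenspaces of any dimension and codimension, and its remainder is bounded.

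Several of our tools are borrowed. Passing from a commutative matrix factorization to a scalar problem on a Riemann surface is a known Wiener--Hopf method; see Shanin and Doubravsky (2012). The correction of periods follows Widom (1969). The substitution $\zeta=z^N$ in Lemma \ref{le:complete} is familiar from the theory of analytic discs, as in Bu and Schachermayer (1992). Lemma \ref{le:zolo} is a Zolotarev problem in the sense of Gonchar (1969), and the lower bound in (3) uses an elementary case of the sharp G\aa rding inequality of Lax and Nirenberg (1966).

Below, $c$ and $C$ are positive constants that do not depend on $\eps$ or $\{\Y_t\}$. The relation $A\asymp B$ means $cB\le A\le CB$.

\section{Approximation of generic regular time series}\label{se:generic}

We begin with a necessary condition and a sufficient condition on the spectral factors of the members of $\cA(\eps)$. Put $w=1-(\lambda_{k+1}/\lambda_k)^{1/2}$. If $\{\Y_t\}$ is obtained by the filter $H$, write $B=Hf^{1/2}$. Then $\{\Y_t\}$ has density $BB^*$, and $\|\X_t-\Y_t\|=\|f^{1/2}-B\|_2$.

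\begin{lem}\label{le:stable}
Let $\Y\in\cA(\eps)$, $\eps\le1$, and let $\Psi$ be any of its spectral factors. Then
\begin{equation}\label{eq:stable}
\int w\,\|B-f_k^{1/2}\|_F^2\,dm\le\eps,\qquad
\int w\left(\|P\Psi\|_F^2+\eps^{-1}\|Q\Psi\|_F^2\right)dm\le C .
\end{equation}
If $w>0$ a.e., then $\|B-f_k^{1/2}\|_2\to0$ as $\eps\to0$, uniformly on $\cA(\eps)$.
\end{lem}

\begin{proof}
Let $R=f^{1/2}Q$ and $\Delta=B-f_k^{1/2}$. The pointwise excess error
\[
e=\|R-\Delta\|_F^2-\|R\|_F^2=\|\Delta\|_F^2-2\re\tr(R^*\Delta)
\]
has integral at most $\eps$. Take $s=(\lambda_k/\lambda_{k+1})^{1/2}$. By the Eckart--Young theorem, $f_k^{1/2}$ is a best rank $k$ approximation of $f_k^{1/2}+sR$, so $\|sR-\Delta\|_F\ge\|sR\|_F$. This says $2\re\tr(R^*\Delta)\le\|\Delta\|_F^2/s$, hence $e\ge w\|\Delta\|_F^2$. The first inequality follows. So does the second, since $\|Q\Psi\|_F=\|Q\Delta\|_F$ and $\|\Psi\|_2=\|\Y_0\|\le C$.

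The formula for $e$ also gives $\|\Delta\|_F^2\le2e+4\tr f$. Thus for every $\eta>0$,
\[
\|\Delta\|_2^2\le\eps/\eta+2\eps+4\int_{\{w<\eta\}}\tr f\,dm ,
\]
which proves the last statement.
\end{proof}

The next lemma says that a factor which is too small in the principal directions can be filled up without changing its first coefficients. Taking $\Psi_0=0$ shows that $\cA(\eps)$ is nonempty. We write $U$ for a measurable $d\times k$ isometry with $UU^*=P$, and take $f^{-1/2}$ on the range of $f$.

\begin{lem}\label{le:complete}
Let $\Psi_0\in H^2$ be a $d\times k$ function such that
\[
P\Psi_0\Psi_0^*P\le\theta^2f_k\ \text{ a.e.},\qquad\|Q\Psi_0\|_2^2<\eps ,
\]
where $0<\theta<1$ is a constant. Then for each $n\ge1$ some $\Y\in\cA(\eps)$ satisfies $\Sigma_n(\Y)\ge\sum_{j<n}\hat\Psi_0(j)\hat\Psi_0(j)^*$.
\end{lem}

\begin{proof}
We have $P\Psi_0=f^{1/2}UA$ for a $k\times k$ function $A$ with $\|A\|\le\theta$. Take a measurable polar decomposition $A=VS$, with $V$ unitary and $0\le S\le\theta I$. The matrix
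\[
V(S+\zeta I)(I+\zeta S)^{-1}=A+\sum_{l\ge1}A_l\zeta^l,\qquad\|A_l\|\le\theta^{l-1},
\]
is unitary for $|\zeta|=1$. Denote by $W_N$ its value at $\zeta=z^N$, and set
\[
\Psi_N'=Q\Psi_0+f^{1/2}UW_N=\Psi_0+\sum_{l\ge1}z^{lN}f^{1/2}UA_l .
\]
Delete from the last sum all Fourier terms of index less than $n$. The resulting function $\Psi_N$ is in $H^2$ and shares its first $n$ coefficients with $\Psi_0$. For each $l$ the deleted part tends to $0$ in $L^2$ as $N\to\infty$, and its norm is at most $C\theta^{l-1}$. Therefore $\|\Psi_N-\Psi_N'\|_2\to0$.

Since $s_k(\Psi_N')\ge\lambda_k^{1/2}$, for large $N$ the rank of $\Psi_N$ is $k$ on a set of positive measure. It is then $k$ a.e., because the minors of order $k$ belong to $H^{2/k}$. Define $\{\Y_t\}$ by the filter $\Psi_NW_N^*U^*f^{-1/2}$. Then $B=\Psi_NW_N^*U^*$, so $\Psi_N$ is a spectral factor of $\{\Y_t\}$, and in $L^2$
\[
f^{1/2}-B=f^{1/2}Q-Q\Psi_0W_N^*U^*+o(1).
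\]
The two terms on the right are orthogonal, as $U^*Q=0$. Hence the error tends to $e_k+\|Q\Psi_0\|_2^2<e_k+\eps$. Now apply \eqref{eq:pred}.
\end{proof}

\begin{thm}\label{th:generic}
Let $\{\X_t\}$ be regular of rank $r>k$.
\begin{itemize}
\item[(a)] For every $\eps>0$,
\[
\sup_{\Y\in\cA(\eps)}\prod_{j=1}^k\sigma_j^2(\Y)\ge
\Big(\frac{\eps}{e_k}\Big)^{k(r-k)/r}\Big(\prod_{j=1}^r\sigma_j^2(\X)\Big)^{k/r}.
\]
\item[(b)] Suppose $\log(\lambda_k-\lambda_{k+1})\in L^1$, and let $F_\eps$ be the maximal factor of $P+\eps Q$. Then
\[
\sigma_j(\eps)\asymp s_j(F_\eps(0)),\qquad 1\le j\le k,\quad0<\eps\le1,
\]
and a single member of $\cA(\eps)$ satisfies all $k$ lower bounds.
\end{itemize}
\end{thm}

\begin{proof}
(a) Write the maximal factor of $f$ as $\Phi=f^{1/2}J$, where $J$ is a $d\times r$ isometry onto the range of $f$. Then $P'=J^*PJ$ is a projection of rank $k$ with $\Phi P'=P\Phi$. Let $t=\eps/e_k$, and let $\Xi$ be the maximal factor of $P'+t(I_r-P')$. By \eqref{eq:KS}, the $r$ squared singular values of $\Phi(0)\Xi(0)$ have product $t^{r-k}\prod_{j\le r}\sigma_j^2(\X)$. The product of the $k$ largest is at least the $(k/r)$th power of this number.

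Let the columns of $K$ be $k$ leading right singular vectors of $\Phi(0)\Xi(0)$. For $0<\theta<1$ the function $\Psi_0=\theta\Phi\Xi K$ satisfies $\Psi_0\Psi_0^*\le\theta^2(f_k+tfQ)$. Apply Lemma \ref{le:complete} with $n=1$ and let $\theta\to1$.

(b) Both $\log\lambda_k$ and $\log w$ are integrable, since $w\ge(\lambda_k-\lambda_{k+1})/(2\lambda_k)$. Choose scalar outer functions $a,b$ with $|a|^2=\frac12\min(\lambda_k,1/k)$ and $|b|^2=w$. For the lower bounds apply Lemma \ref{le:complete} to $\Psi_0=aF_\eps K$, where $K$ now consists of $k$ leading right singular vectors of $F_\eps(0)$.

For the upper bounds let $\Psi$ be the maximal factor of $\Y\in\cA(\eps)$. By \eqref{eq:stable}, the $H^2$ function $G=bF_\eps^{-1}\Psi$ has $\|G(0)\|\le\|G\|_2\le C$. As $b(0)\Psi(0)=F_\eps(0)G(0)$, we get $\sigma_j(\Y)=s_j(\Psi(0))\le Cs_j(F_\eps(0))$.
\end{proof}

\section{Approximation of VARMA time series}\label{se:rational}

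In this section we assume:
\begin{itemize}
\item[(R)] $f$ is a rational function of $z$, and $\lambda_k>\lambda_{k+1}$ a.e.\ on $T$.
\end{itemize}
We write $L=\frac12\log(1/\eps)$ and $\partial=z\,d/dz$.

\subsection{The spectral curve}

Factor $\det(\lambda I-f(z))$ over the field $\CC(z)$. Let $\cS$ be the disjoint union of the compact Riemann surfaces of the distinct irreducible factors. On each component let $\nu$ be the multiplicity of the factor. A point $p\in\cS$ carries the values $z(p)$, $\lambda(p)$ and the eigenprojection $\Pi(p)$, of rank $\nu$, of $f(z(p))$ for $\lambda(p)$. All three are meromorphic on $\cS$. Let $Z$ be the finite set of points of the Riemann sphere above which $z$ is ramified or $\Pi$ has a pole.

Rellich's theorem states that a Hermitian matrix depending analytically on a real parameter has analytic eigenvalues and analytic orthonormal eigenvectors; see Barbarino and Noferini (2022, Theorem 1.1). Hence $Z\cap T=\emptyset$, and the projections above a point of $T$ are Hermitian and mutually orthogonal. Also, the set $T_0\subset T$ where $\lambda_k=\lambda_{k+1}$ is finite, and $\lambda_k-\lambda_{k+1}$ vanishes there to finite order.

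Let $\cR$ and $\Gamma$ be the parts of $\cS$ above $D$ and $T$, and lift $dm$ to $\Gamma$. The involution $(z,\lambda)\mapsto(1/\bar z,\bar\lambda)$ fixes $\Gamma$ pointwise, so $\cS$ is the double of $\cR$. Up to finitely many points, $\Gamma$ is the disjoint union of the open sets
\[
\Gamma_+=\{p:\lambda(p)>\lambda_{k+1}(z(p))\},\qquad
\Gamma_-=\{p:\lambda(p)<\lambda_k(z(p))\}.
\]
\emph{Let $u$ be the bounded harmonic function on $\cR$ equal to $0$ on $\Gamma_+$ and to $1$ on $\Gamma_-$.} It continues harmonically across $\Gamma_\pm$, and there we set
\[
\tau=-\frac{\partial u}{\partial|z|}.
\]
Let $\kappa_1\le\dots\le\kappa_d$ be the values of $u$ above $z=0$, each repeated $\nu$ times the ramification index. The sum of $\nu u$ over the points above $z$ is a bounded harmonic function in $D$ with boundary value $d-k$ off $T_0$. Therefore
\begin{equation}\label{eq:sum}
\kappa_1+\dots+\kappa_d=d-k .
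\end{equation}

To a scalar function $\varphi$ on the curve we attach the matrix function
\[
[\varphi](z)=\sum_{z(p)=z}\varphi(p)\Pi(p),\qquad z\notin Z .
\]
Then $[1]=I$ and $[\varphi\psi]=[\varphi][\psi]$. On $T\setminus T_0$ the indicator of $\Gamma_+$ is sent to $P$. If $\varphi$ is holomorphic above a neighborhood of a point of $Z$, the order of the pole of $[\varphi]$ at that point is at most a number $\ell$ depending only on $f$. Put
\[
\rho(z)=\prod_{z_0\in Z\cap D}(z-z_0)^\ell .
\]

\begin{lem}\label{le:phi}
For each $L\ge0$ there is a zero-free holomorphic function $\varphi_L$ on $\cR$ with $\log|\varphi_L|=-Lu+h_L$. Here $h_L$ stays in a compact subset of a fixed finite dimensional space of functions harmonic near $\cR\cup\Gamma$. The function $E=[\varphi_L]$ satisfies $\rho E^{\pm1}\in H^\infty$, and
\begin{equation}\label{eq:E}
EE^*=E^*E\asymp P+\eps Q\ \text{ on }T\setminus T_0,\qquad
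\partial\varphi_L/\varphi_L=L\tau+O(1)\ \text{ on }\Gamma_\pm .
\end{equation}
\end{lem}

\begin{proof}
Enlarge $\cR$ by a thin collar, and take a basis $\gamma_1,\dots,\gamma_s$ of its first homology group. On a noncompact Riemann surface the periods of a holomorphic differential can be prescribed arbitrarily (Forster 1981, Theorem 28.6). Choose holomorphic differentials $\alpha_j$ on the enlarged surface with $\int_{\gamma_l}\alpha_j=2\pi i\,\delta_{jl}$.

The holomorphic differential $du+i\,{*du}$ has imaginary periods. So there are $t_j\in[0,1]$ for which all periods of $-L(du+i\,{*du})+\sum t_j\alpha_j$ lie in $2\pi i\mathbb{Z}$. Let $\varphi_L$ be the exponential of a suitable primitive; then $h_L=\sum t_j\re\int\alpha_j$. The remaining statements follow from $E^{-1}=[1/\varphi_L]$, from $EE^*=[|\varphi_L|^2]$ on $T$, and from the fact that $u$ is constant on $\Gamma_+$ and on $\Gamma_-$.
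\end{proof}

\subsection{Innovation variances}

\begin{thm}\label{th:innov}
Assume (R). Then for $1\le j\le k$, as $\eps\to0$,
\[
\log\sigma_j^2(\eps)=\kappa_j\log\eps+O(\log\log(1/\eps)).
\]
If $0\notin Z$, then $\sigma_j^2(\eps)\asymp\eps^{\kappa_j}$. This is the case, in particular, when the leading Laurent coefficient of $f$ at $0$ has $d$ distinct eigenvalues.
\end{thm}

\begin{proof}
By Theorem \ref{th:generic}(b) it is enough to estimate the singular values of $F(0)$, where $F=F_\eps$. We show that for large $L$
\begin{equation}\label{eq:lower}
s_j(F(0))\ge c\,L^{-C}e^{-L\kappa_j},\qquad1\le j\le d,
\end{equation}
with no power of $L$ when $0\notin Z$. The matching upper bounds then follow, because \eqref{eq:KS} and \eqref{eq:sum} give $\prod_js_j(F(0))=\prod_je^{-L\kappa_j}$.

By monotonicity in $j$, we may assume that $j=d$ or $\kappa_j<\kappa_{j+1}$. Above a small disc around $0$, let $\chi$ be the locally constant function that equals $1$ near those points above $0$ where $u\le\kappa_j$, and $0$ near the others. Then $[\chi]$ is a meromorphic projection of rank $j$. Its local Smith form gives a $d\times j$ function $V$, holomorphic at $0$ and independent of $L$, such that $[\chi]V=V$ and $V(0)$ has rank $j$. Put
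\[
G_0=E^{-1}V=[\chi/\varphi_L]V .
\]

If $0\notin Z$, then $\|G_0(0)\|\le Ce^{L\kappa_j}$, and we set $G=\rho\,G_0(0)/\rho(0)$.

Suppose that $0\in Z$. Ramification indices are at most $d$, so above the circle $|z|=L^{-d}$ we have $u\le\kappa_j+C/L$ wherever $\chi=1$. Thus $\|G_0\|\le CL^{d\ell}e^{L\kappa_j}$ on that circle. Let $\rho_1=\rho/z^\ell$, and let $G$ be $\rho_1$ times the part of the Laurent series of $G_0/\rho_1$ with exponents from $-\ell$ to $\ell$. Then $G-G_0=O(z^{\ell+1})$ at $0$. Cauchy's inequalities give $\|G\|\le CL^Ce^{L\kappa_j}$ on $T$.

In both cases $EG\in H^\infty$, and its value at $0$ is $V(0)$. By \eqref{eq:E}, $\|F^{-1}E\|\le C$ a.e.\ on $T$. The maximum principle for $F^{-1}EG\in H^\infty$ now gives
\[
\|F(0)^{-1}V(0)\|\le C\sup_T\|G\| .
\]
Since $0<s_j(V(0))\le s_j(F(0))\,\|F(0)^{-1}V(0)\|$, this proves \eqref{eq:lower}.

For the last sentence of the theorem, multiply $f$ by a power of $z$ and use that a simple eigenvalue of a holomorphic matrix function is holomorphic, together with its projection.
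\end{proof}

\begin{cor}\label{co:irred}
Let $f$ be rational, $d\ge2$, and let $\det(\lambda I-f(z))$ be irreducible over $\CC(z)$. Then for each $1\le k<d$ we have $\sigma_1^2(\eps)=O(\eps^\kappa)$ for some $\kappa>0$, and $\{\X_t^{(k)}\}$ is not regular.
\end{cor}

\begin{proof}
The eigenvalues are distinct and nonzero a.e., so $r=d$ and (R) holds. As $\cS$ is connected, so is $\cR$. Hence $u>0$ in $\cR$, and $\kappa_1>0$. If $\{\X_t^{(k)}\}$ were regular, it would belong to every $\cA(\eps)$, and $\sigma_1^2(\eps)$ could not tend to $0$.
\end{proof}

\begin{rem}
Such a series $\{\X_t\}$ is regular, but by Szabados (2020, Proposition 3.4) its density has no orthonormal eigenbasis in $H^\infty$. So that condition is not necessary for regularity, a point left open in that paper.
\end{rem}

\subsection{Prediction several steps ahead}

The $n$-step prediction error of a regular process increases to its full variance as $n\to\infty$. The next theorem shows how soon this can happen in $\cA(\eps)$. Informally, the component at $p\in\Gamma_+$ remains predictable for $L\tau(p)$ steps.

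\begin{thm}\label{th:horizon}
Assume (R). Let $x>0$ be such that $\{p\in\Gamma_+:\tau(p)=x\}$ has measure zero; this excludes at most finitely many $x$. If $\eps\to0$ and $2n/\log(1/\eps)\to x$, then
\[
v_n(\eps)\longrightarrow\int_{\Gamma_+\cap\{\tau<x\}}\nu\lambda\,dm .
\]
\end{thm}

\begin{proof}
The claim on excluded values holds because $\tau$ is analytic on each of the finitely many components of $\Gamma_+$. Let $\Gamma'$ be the part of $\Gamma_+$ above $T\setminus T_0$. Fix a polynomial $b$ that vanishes only on $T_0$ and satisfies $|b|^2\le\min(w,\lambda_k)$ a.e.\ on $T$. Let $\PP_n$ be the projection onto the Fourier terms of index less than $n$.

We first record an estimate. For a fixed smooth matrix function $a$ with compact support in $\Gamma'$, put $H_L(z)=\sum_{z(p)=z}\varphi_L(p)a(p)$. Then
\begin{equation}\label{eq:phase}
\begin{aligned}
\sum_{j\le yL}\|\hat H_L(j)\|&\to0&&\text{if $\tau>y$ on the support of $a$,}\\
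\sum_{j\ge yL}\|\hat H_L(j)\|&\to0&&\text{if $\tau<y$ on the support of $a$.}
\end{aligned}
\end{equation}
Indeed, write $z=e^{is}$. By Lemma \ref{le:phi} and a partition of unity, $\hat H_L(j)$ is a finite sum of integrals $\int a_L(s)e^{i(L\phi(s)-js)}ds$. Here $\phi'=\tau$, and the compactly supported amplitudes $a_L$ are bounded in $C^2$. In both ranges of $j$ we have $|L\tau-j|\ge c(L+|j|)$. Two integrations by parts bound the integrals by $C(L+|j|)^{-2}$, which gives \eqref{eq:phase}.

\emph{Upper bound.} Take $y>x$ and a smooth $\chi:\Gamma\to[0,1]$ with compact support in $\Gamma'\cap\{\tau>y\}$. Let $\Psi$ be the maximal factor of $\Y\in\cA(\eps)$. By \eqref{eq:stable} and \eqref{eq:E}, the $H^2$ function $G=\rho bE^{-1}\Psi$ has $\|G\|_2\le C$. Moreover, $[\chi]\Psi=H_LG$ with $a=\chi\Pi/(\rho b)$. Since $G$ has no terms of negative index,
\[
\|\PP_n([\chi]\Psi)\|_2\le\|G\|_2\sum_{j<n}\|\hat H_L(j)\|\to0 .
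\]
By Lemma \ref{le:stable} we obtain, uniformly on $\cA(\eps)$,
\[
(\tr\Sigma_n(\Y))^{1/2}=\|\PP_n\Psi\|_2\le\|[1-\chi]B\|_2+o(1)
=\Big(\int_{\Gamma_+}(1-\chi)^2\nu\lambda\,dm\Big)^{1/2}+o(1).
\]
Let $\chi$ increase to the indicator of $\Gamma'\cap\{\tau>y\}$, and then let $y\to x$.

\emph{Lower bound.} It suffices to argue along sequences for which $h_L$ converges uniformly to some $h$. Take $0<y<x$, $0<\theta<1$, and a smooth $\chi:\Gamma\to[0,1]$ with compact support in $\Gamma'\cap\{\tau<y\}$. Choose $U$ smooth on $T\setminus T_0$; this is possible since complex vector bundles over arcs and circles are trivial. The function
\[
G_*=\theta\,[\chi e^{-h}\lambda^{1/2}]\,U
\]
is smooth on $T$ and vanishes near $T_0$. Given $\eta>0$, approximate $G_*/(\rho b)$ uniformly within $\eta$ by a trigonometric polynomial $G_1$, of degree $l$, say. Then $\Psi_0=z^l\rho bEG_1\in H^\infty$, and
\[
z^{-l}\Psi_0=EG_*+bE\Delta,\qquad\sup_T\|\Delta\|\le C\eta ,
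\]
with $C$ independent of $\eta$. From $QEG_*=0$, $|b|^2\le\lambda_k$ and \eqref{eq:E} we get
\[
\|Q\Psi_0\|_2\le C\eta\,\eps^{1/2},\qquad
\|f^{-1/2}P\Psi_0\|\le\theta+C\eta+o(1)\ \text{ a.e.}
\]
So Lemma \ref{le:complete} applies when $\eta$ is small and $L$ is large. It gives
\[
v_n(\eps)^{1/2}\ge\|\PP_n\Psi_0\|_2\ge\|\PP_{n-l}(EG_*)\|_2-C\eta .
\]
By the second line of \eqref{eq:phase}, the last norm is $\|EG_*\|_2+o(1)$, and $\|EG_*\|_2^2\to\theta^2\int\chi^2\nu\lambda\,dm$. Finally let $\eta\to0$ and $\theta\to1$, let $\chi$ increase to the indicator of $\Gamma'\cap\{\tau<y\}$, and let $y\to x$.
\end{proof}

\subsection{The least state dimension}

The \emph{McMillan degree} $\delta(M)$ of a rational matrix $M$ is the sum, over the Riemann sphere, of the highest order of a pole among the minors of $M$. For a transfer function it is the dimension of a minimal state space realization, and $\delta(M_1M_2)\le\delta(M_1)+\delta(M_2)$; see Kailath (1980, Chapter 6). Accordingly, we define $\cN(\eps)$ as the least value of $\delta(\Psi)$ over the rational spectral factors $\Psi$ of members of $\cA(\eps)$.

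By Forney (1975), the column space of a rational matrix $M$ with $k$ independent columns has a \emph{minimal basis}. This is a polynomial matrix $N$ that has rank $k$ at every $z\in\CC$ and whose leading column coefficients are independent. Let $n_1,\dots,n_k$ be its column degrees and $n$ their sum. The vector of minors of order $k$ of $N$ has degree $n$ and no zeros. That of $M$ is a rational multiple of it, and so has at least $n$ poles. Thus $n\le\delta(M)$.

By the matrix Fej\'er--Riesz theorem, $N^*N=A^*A$ on $T$ for a polynomial $A$ invertible on $\overline D$. Then $W=NA^{-1}$ is holomorphic on $\overline D$ and isometric on $T$. From $A(z)=W(1/\bar z)^*N(z)$ we see that the column degrees of $A$ are at most $n_1,\dots,n_k$. Up to sign, each minor of $W$ is a minor of order $k$ of $\binom NA$ divided by $\det A$. Hence
\begin{equation}\label{eq:deg}
\delta(W)\le n\le\delta(M).
\end{equation}

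In this subsection we suppose that $T_0=\emptyset$. Then $\Gamma_+$ and $\Gamma_-$ are unions of disjoint circles, and by Green's formula
\begin{equation}\label{eq:cap}
\cc:=\int_{\Gamma_+}\nu\tau\,dm=\frac1{2\pi}\iint_{\cR}\nu\,du\wedge{*du}.
\end{equation}

\begin{lem}\label{le:zolo}
If $T_0=\emptyset$, then for $L\ge1$ there is a meromorphic function $\psi$ on $\cS$ with $|\psi|\ge1$ on $\Gamma_+$, $|\psi|\le Ce^{-L}$ on $\Gamma_-$, and $\delta([\psi])\le2\cc L+C$.
\end{lem}

\begin{proof}
Take $\psi=1$ on the components that miss $\Gamma_-$, and $\psi=0$ on those that miss $\Gamma_+$. Now work on one of the other components. There $\tau>0$ on $\Gamma_+$ and $\tau<0$ on $\Gamma_-$, by Hopf's lemma. Extend $u$ symmetrically to the double. The distributional Laplacian of $-Lu$ is then $2\pi\mu$, where $\mu=-2L\tau\,dm$ has total mass $0$. Let $g(p,q)$ be the Green function of the component for a smooth area form, with singularity $\log|p-q|$ in local coordinates. Then $-Lu=\int g(\cdot,q)\,d\mu(q)$ up to a constant.

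On a circle $\gamma$ of $\Gamma$ write $|\mu|=a_\gamma\beta_\gamma$, where $\beta_\gamma$ is a probability measure independent of $L$. Let $\zeta:\gamma\to T$ be a diffeomorphism that carries $\beta_\gamma$ to $m$. Put $n_\gamma=\lceil a_\gamma\rceil$, and let $q_j\in\gamma$ be the preimages of the $n_\gamma$th roots of unity. The function $g(p,q)-\log|\zeta(p)-\zeta(q)|$ is smooth on $\gamma\times\gamma$. Comparing its Riemann sums with its integral, we get
\begin{equation}\label{eq:riem}
\sum_jg(p,q_j)-a_\gamma\int g(p,q)\,d\beta_\gamma(q)=
\begin{cases}
\log|\zeta(p)^{n_\gamma}-1|+O(1),&p\in\gamma,\\
O(1),&p\in\Gamma\setminus\gamma .
\end{cases}
\end{equation}
Form the divisor of all the points $q_j$, counted as zeros on $\Gamma_-$ and as poles on $\Gamma_+$. Its degree is $O(1)$.

Fix a closed disc $K$ in the component, disjoint from $\Gamma$ and from the points above $Z$. Differences of two sums of points of $K$, each with as many terms as the genus, fill a neighborhood of $0$ in the Jacobian. The Jacobian is a compact connected group, so sums of a bounded number of such differences represent all its points. By Abel's theorem, our divisor therefore becomes principal after $O(1)$ zeros and poles in $K$ are added. Let $\psi$ be a function with this divisor.

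The added points change the potential on $\Gamma$ by $O(1)$. By \eqref{eq:riem}, after multiplying $\psi$ by a constant we have $\log|\psi|\ge0$ on $\Gamma_+$ and $\log|\psi|\le-L+C$ on $\Gamma_-$. Each pole on $\Gamma_+$ contributes $\nu$ to $\delta([\psi])$. The poles in $K$ and the points of $Z$ contribute $O(1)$. Summing over the components and using \eqref{eq:cap} gives the degree bound.
\end{proof}

\begin{thm}\label{th:state}
Let $f$ be rational, with $\lambda_k>\lambda_{k+1}$ everywhere on $T$. Then
\[
\cN(\eps)=\cc\log(1/\eps)+O(1)\qquad\text{as }\eps\to0 .
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} Approximating a continuous choice of $U$, fix a $d\times k$ trigonometric polynomial $V$ such that $PV$ has rank $k$ everywhere on $T$. Let $M=[\psi]V$, with $\psi$ from Lemma \ref{le:zolo}. Then a.e.\ on $T$, for all $x\in\CC^k$,
\[
|PMx|\ge c|x|,\qquad|QMx|\le Ce^{-L}|x| .
\]
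So the orthogonal projection $P_M$ onto the range of $M$ satisfies $\|QP_M\|_F^2\le C\eps$.

Let $\Phi$ be a rational $d\times r$ spectral factor of $f$, and $\Phi^+$ its pseudoinverse on $T$. The function $\Phi^*M$ is rational, and it has rank $k$ because $P\Phi\Phi^*M=f_kM$ does. Let $W$ be the isometry that \eqref{eq:deg} attaches to $\Phi^*M$. The filter $\Phi WW^*\Phi^+$ produces a regular process $\{\Y_t\}$ of rank $k$ with spectral factor $\Phi W$, and $\delta(\Phi W)\le2\cc L+C$. Since $P_M\Phi(I-WW^*)=0$,
\begin{align*}
\|\X_t-\Y_t\|^2&=\|\Phi(I-WW^*)\|_2^2\le\|(I-P_M)\Phi\|_2^2\\
&\le e_k+\int\lambda_1\|QP_M\|_F^2\,dm\le e_k+C\eps .
\end{align*}
Increasing $L$ by a constant removes the factor $C$.

\emph{Lower bound.} Let $\Psi$ be a rational spectral factor of $\Y\in\cA(\eps)$. Let $N$, $n$ and $W=NA^{-1}$ now belong to $\Psi$. The functions $B$ and $W$ have the same range a.e., so
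\[
\lambda_k\|QW\|_F^2=\lambda_k\|(I-WW^*)P\|_F^2\le\|B-f_k^{1/2}\|_F^2 .
\]
Both $w$ and $\lambda_k$ are bounded away from $0$. Hence \eqref{eq:stable} gives
\begin{equation}\label{eq:close}
\|WW^*-P\|_2^2=2\|QW\|_2^2\le C\eps .
\end{equation}
Consequently $G=\rho E^{-1}W$, which is holomorphic on $\overline D$, has $\|G\|_2\le C$. Differentiate the identity $W=\sum_p\varphi_L(p)\Pi(p)G/\rho$ and use \eqref{eq:E}. On $T$ this gives
\[
\partial W=L[\tau]W+\rho^{-1}E\,\partial G+O(\|G\|_F).
\]
We take the inner product with $W$. By \eqref{eq:cap} and \eqref{eq:close},
\[
\langle[\tau]W,W\rangle=\int\tr([\tau]P)\,dm+O(e^{-L})=\cc+O(e^{-L}).
\]

For the second term put $R=[|\varphi_L|]/|\rho|$, and let $|\partial|$ be the operator that multiplies the $j$th Fourier coefficient by $|j|$. Since $G\in H^2$, we have $\partial G=|\partial|G$, and so
\[
\langle\rho^{-1}E\,\partial G,W\rangle
=\langle|\partial|RG,RG\rangle+\langle(R|\partial|-|\partial|R)G,RG\rangle .
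\]
The first term on the right is nonnegative. The commutator has norm at most $\sum_j|j|\,\|\hat R(j)\|$. This sum is bounded in $L$: we have $|\varphi_L|=e^{h_L}$ on $\Gamma_+$ and $|\varphi_L|=e^{-L}e^{h_L}$ on $\Gamma_-$, so $R$ is bounded in $C^2$. Thus $\re\langle\partial W,W\rangle\ge\cc L-C$.

Next, $\tr(W^*\partial W)=\tr((N^*N)^{-1}N^*\partial N)-\tr(A^{-1}\partial A)$. The last trace is holomorphic on $\overline D$ and vanishes at $0$, so its integral is $0$. Therefore
\begin{equation}\label{eq:half}
I(N):=\re\int\tr\big((N^*N)^{-1}N^*\partial N\big)\,dm\ge\cc L-C .
\end{equation}

The derivation of \eqref{eq:half} used only \eqref{eq:close} and the fact that the polynomial $N$ has rank $k$ on $\overline D$. Consider the reversed polynomial
\[
\tilde N(z)=\overline{N(1/\bar z)}\,\diag(z^{n_1},\dots,z^{n_k}).
\]
It also has rank $k$ on $\overline D$; at $z=0$ this is the independence of the leading coefficients. On $T$ its range is the complex conjugate of the range of $N$. So \eqref{eq:close} holds for $\tilde N$ with $\overline P$ in place of $P$. Now $\overline P$ is the principal projection of the transposed density $f^{\mathsf T}$, which has the same spectral curve and hence the same $\cc$. This gives $I(\tilde N)\ge\cc L-C$.

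On $T$ we have $\partial\overline N=-\overline{\partial N}$, and hence $I(\tilde N)=n-I(N)$. Adding the two inequalities and using \eqref{eq:deg}, we obtain $\delta(\Psi)\ge n\ge2\cc L-C$.
\end{proof}

\subsection{Examples}\label{sse:examples}

\subsubsection{Orthogonal components with crossing spectra}

Let $d=r\ge2$ and
\[
f=\diag\big(2+\cos(\omega-2\pi j/r)\big)_{j=1}^r .
\]
Then $\cR$ consists of $r$ discs, and $Z=\emptyset$. By symmetry, each coordinate is discarded on a set of frequencies of measure $(r-k)/r$. So $\kappa_j=(r-k)/r$ for all $j$, and Theorem \ref{th:innov} gives
\[
\prod_{j=1}^k\sigma_j^2(\Y)\le C\eps^{k(r-k)/r},\qquad\Y\in\cA(\eps),\quad\eps\le1 .
\]
Appending zero coordinates only adds exponents equal to $1$. Thus the exponent in Theorem \ref{th:generic}(a) is best possible for all $k<r\le d$.

For $r=2$ and $k=1$, the Poisson formula gives $\tau=1/(\pi|\cos\omega|)$ on $\Gamma_+$. The limit in Theorem \ref{th:horizon} is therefore
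\[
\int_{\{|\cos\omega|>1/(\pi x)\}}(2+|\cos\omega|)\,\frac{d\omega}{2\pi},
\]
which vanishes for $x\le1/\pi$. The original series is a moving average of order one, so its past is useless for linear prediction two steps ahead. In contrast, every member of $\cA(\eps)$ can be predicted $\lfloor\frac1{2\pi}\log(1/\eps)\rfloor$ steps ahead, with an error that tends to $0$ uniformly.

\subsubsection{A moving average with separated eigenvalues}

Let $d=2$, $k=1$, $0<a<b<1$, and
\[
f=\begin{bmatrix}4&q\\ \bar q&4\end{bmatrix}\ \text{ on }T,\qquad q=(1-a/z)(1-bz).
\]
This is the density of two white noises that are correlated at lags $0$ and $\pm1$. The eigenvalues $4\pm|q|$ are positive and never meet. The spectral curve
\[
z^2(\lambda-4)^2=(z-a)(z-b)(1-az)(1-bz)
\]
is irreducible, so $\{\X^{(1)}_t\}$ is not regular by Corollary \ref{co:irred}. The leading Laurent coefficient of $f$ at $0$ has eigenvalues $\pm\sqrt{ab}$, so $0\notin Z$.

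The surface $\cR$ consists of two discs glued along $[a,b]$. The symmetry $(z,\lambda)\mapsto(\bar z,8-\bar\lambda)$ fixes the points above this segment and exchanges $\Gamma_+$ with $\Gamma_-$. Hence $u=\frac12$ above the segment. Let $\eta$ be the harmonic measure of $[a,b]$ in $D\setminus[a,b]$. Then $u=\eta/2$ on the sheet bounded by $\Gamma_+$, and $u=1-\eta/2$ on the other sheet. Theorem \ref{th:innov} gives
\[
\sigma_1^2(\eps)\asymp\eps^{\eta(0)/2}.
\]
The exponent tends to $0$ as $b\to a$ and to $\frac12$ as $a\to0$. By continuity, every value in $(0,\frac12)$ occurs.

Finally, $D\setminus[a,b]$ is conformally equivalent to the Gr\"otzsch ring with parameter $s=(b-a)/(1-ab)$. That ring is in turn equivalent to the annulus $e^{-\mu}<|\zeta|<1$, where $\mu=\frac\pi2K(\sqrt{1-s^2})/K(s)$ and $K$ is the complete elliptic integral of the first kind. There $\eta=-\mu^{-1}\log|\zeta|$, so $\cc=1/(2\mu)$. By Theorem \ref{th:state},
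\[
\cN(\eps)=\frac{K(s)}{\pi K(\sqrt{1-s^2})}\,\log\frac1\eps+O(1).
\]

\end{document}
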